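\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\OPT}{\textnormal{\textsc{Opt}}}
\newcommand{\ALG}{\textnormal{\textsc{Alg}}}
\newcommand{\LDC}{\textnormal{\textsc{Ldc}}}
\newcommand{\dig}{\textnormal{\textsc{dig}}}
\newcommand{\pull}{\textnormal{\textsc{pull}}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\lag}{\operatorname{lag}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Km}{K_{\max}}

\title{Online Set Requests in Arbitrary Metric Spaces:\\
$rk$ Servers Give a Polynomial Competitive Ratio}
\author{Claude}
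\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $k$-server problem with set requests. Each request lists at
most $r$ points of a metric space, and an online algorithm has to bring a
server to one of them. The problem contains layered graph traversal, weighted
$k$-server and generalized $k$-server. For the last two, the deterministic
competitive ratio is a tower of exponentials of height linear in $k$. For lists
and caches, in contrast, set requests are known to be cheap once the algorithm
may use about $r$ times more space than the optimum.

We prove that this is true in every metric space. Our deterministic algorithm
uses $rk$ servers and is $O(r^7k^6)$-competitive against an optimum with $k$
servers. With $2rk$ servers, the ratio is $O(r^4k^3)$. The factor $r$ is a
sharp threshold: for all fixed $r\ge2$ and $\gamma\in(0,1)$, there are metric
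spaces on which every deterministic algorithm with at most $(1-\gamma)rk$
servers has ratio $2^{\Omega(k)}$.

The same algorithm is $O(k^7)$-competitive for generalized $k$-server in
arbitrary metrics when it has $k$ copies of each server. For weighted
$k$-server with $\ell$ distinct weights, $\ell$ copies of each server give a
polynomial ratio. For fixed $\ell\ge2$, no smaller constant augmentation factor
does so deterministically.
\end{abstract}


\section{Introduction}

Many online requests can be satisfied in several ways. A customer accepts any
of a few products, a file can be read from any of its replicas, and a passenger
can be collected at any of several stops. The algorithm has to pick an
alternative without knowing which of them will be useful later.

For ordered lists, this difficulty is mild. In the online Min-Sum Set Cover
problem~\cite{FKKSV20}, a request is a set of at most $r$ items, and its cost
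is the position of the earliest of them. Bienkowski and Mucha~\cite{BM23} gave
a randomized $O(r^2)$-competitive algorithm, and Basiak et al.~\cite{BBT23}
obtained the same bound deterministically. The algorithm of~\cite{BM23} rests
on two ideas. First, it invests equally in the alternatives of a request, by
raising their budgets. Second, it views the list as a hierarchy of caches, and
each cache of the optimum is compared with an online cache that is $\Theta(r)$
times larger.

We ask whether these ideas survive when replacing one item by another costs
their distance in an arbitrary metric space. The cache slots then become
servers, and a request is a set of at most $r$ points, one of which has to be
reached by a server. This is the \emph{$k$-server problem with set requests},
also called metrical service systems with multiple servers~\cite{Feu98,CV15}.

Without additional servers, geometry makes the problem far harder. Consider the
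\emph{generalized $k$-server problem}~\cite{KT04}, where each server has its
own metric space and a request names one point in each space. Its optimal
competitive ratio is a tower of exponentials of height
$\Theta(k)$~\cite{Celli26}. The same holds for deterministic algorithms for the
\emph{weighted $k$-server problem}~\cite{FR94}, where requests are single
points and the distance traveled by a server is multiplied by its weight. We
show that $r$ times more servers bring all these ratios down to a polynomial.


\subsection{Competitive ratio}

We use competitive analysis with resource augmentation. The online algorithm
$\ALG$ has more servers than the optimal offline solution $\OPT$, and both pay
the total distance traveled by their servers. We call $\ALG$
\emph{$c$-competitive} if $\ALG(\I)\le c\cdot\OPT(\I)+\xi$ for all inputs $\I$.
The constant $\xi$ may depend on the numbers of servers, the metric and the
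starting positions, but not on the requests. Our upper bounds on $c$ do not
depend on the metric space.


\subsection{Previous and our results}

Feuerstein~\cite{Feu98} studied set requests in uniform metrics. He proved that
the deterministic ratio with $k$ servers is at least $\binom{k+r}{r}-1$, gave
an $rk$-competitive algorithm with $rk$ servers, and proposed the study of
non-uniform spaces. For arbitrary metrics, Chiplunkar and
Vishwanathan~\cite{CV15} gave an \emph{offline} $r$-approximation with $rk$
servers. Gupta, Kumar and Panigrahi~\cite{GKP23} considered weighted $k$-server
with $\ell$ distinct weights in uniform metrics. They gave a randomized
$O(\ell^2\log\ell)$-competitive algorithm with $2\ell$ copies of each server.
For arbitrary metrics and general $k$ and $r$, we know of no earlier online
algorithm with a ratio polynomial in $k$ and $r$, even with many more servers.

We give a deterministic algorithm, \textsc{Lazy-Double-Coverage} ($\LDC$), with
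the following guarantees in arbitrary metrics (Theorem~\ref{thm:main} and
Corollary~\ref{cor:main}).
\begin{itemize}
\item For set requests, it is $O(r^7k^6)$-competitive with $rk$ servers and
$O(r^4k^3)$-competitive with $2rk$ servers.
\item For generalized $k$-server, it is $O(k^7)$-competitive with $k$ copies of
each server and $O(k^4)$-competitive with $2k$ copies.
\item For weighted $k$-server with $\ell$ distinct weights, it is
$O(\ell^7k^6)$-competitive with $\ell$ copies of each server and
$O(\ell^4k^3)$-competitive with $2\ell$ copies.
\end{itemize}
The algorithm only needs the distances between the points it has seen. If these
are integers, it runs in polynomial time.

Section~\ref{sec:lower} shows that, for fixed $r\ge2$ and $\ell\ge2$, the
augmentation factors $r$ and $\ell$ are exact thresholds. With any smaller
constant factor, the worst-case deterministic ratio is exponential in $k$. For
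generalized $k$-server, a polynomial deterministic ratio requires
$\Omega(k/\log k)$ copies. Table~\ref{tab:results} collects these bounds. In
uniform metrics, the ratios of~\cite{Feu98,GKP23} remain better than ours.

\begin{table}[t]
\centering
\begin{tabular}{l|l|l|l|l}
problem & metric & online servers & ratio & source\\
\hline
set requests & uniform & $k$ & $\ge\binom{k+r}{r}-1$ & \cite{Feu98}\\
 & uniform & $rk$ & $\le rk$ & \cite{Feu98}\\
 & every & $rk$ & $O(r^7k^6)$ & Corollary~\ref{cor:main}\\
 & some & $(1-\gamma)rk$ & $2^{\Omega(k)}$ & Theorem~\ref{thm:lb_sets}\\
\hline
generalized & some & one copy & at least a tower & \cite{Celli26}\\
 & every & $k$ copies & $O(k^7)$ & Corollary~\ref{cor:main}\\
 & uniform & $c$ copies & $\ge e^{k/(c+1)}/3$ & Corollary~\ref{cor:lb_gen}\\
\hline
weighted & some & one copy & at least a tower & \cite{Celli26}\\
 & every & factor $\ell$ & $O(\ell^7k^6)$ & Corollary~\ref{cor:main}\\
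 & uniform & factor $(1-\gamma)\ell$ & $2^{\Omega(k)}$
 & Theorem~\ref{thm:lb_weighted}\\
\hline
\end{tabular}
\caption{Deterministic ratios against an optimum with $k$ servers. In the two
bounds $2^{\Omega(k)}$, the parameters $r,\ell\ge2$ and $\gamma\in(0,1)$ are
fixed. The weighted tower bound places no limit on the number of distinct
weights.}
\label{tab:results}
\end{table}

The main obstacle is that the optimum may use just one point of a request, so
all the other points can be decoys. On a tree, we handle this with the Double
Coverage rule of Chrobak and Larmore~\cite{CL91}. With $K$ online servers, a
step towards a server of the optimum decreases a suitable potential $K$ times
as fast as any other step can increase it. Hence, if $K\ge rk$, we can afford
equal steps towards all $r$ points.

To leave trees, in Section~\ref{sec:trees} we replace the budgets
of~\cite{BM23} by a \emph{height function} on the metric space. Investing in a
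point lowers the heights around it, while the other heights slowly rise. The
sublevel sets of this function form a tree. At each scale, only a few
well-separated points can be low, and therefore the tree distorts the relevant
distances by a bounded factor. In Section~\ref{sec:alg}, we run Double Coverage
on this tree and change the heights so slowly that the analysis for trees still
applies.


\subsection{Related work: no additional servers}

For $r=1$, the work function algorithm is $(2k-1)$-competitive~\cite{KP95};
see~\cite{Celli26} for an account of the recent improvement to $k$. For $k=1$,
the problem is equivalent to layered graph traversal. Its deterministic ratio
is exponential in $r$~\cite{FFKRRV98}, and its randomized ratio is
$O(r^2)$~\cite{BCR22}. In uniform metrics, randomization gives the ratio
$O(k\log(kr))$~\cite{Hwang26}. A finite ratio for generalized $k$-server in
arbitrary metrics was obtained only recently~\cite{Celli26,Gen26}. For that
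problem, the tower lower bound of~\cite{Celli26} also covers randomized
algorithms.


\subsection{Other related work}

Tree embeddings that change over time were used for the $k$-server problem by
Bubeck et al.~\cite{BCLLM18}. Celli et al.~\cite{Celli26} embed a bounded pool
of likely server locations into an ultrametric; their pool comes from a
posterior distribution and their argument is existential. Teams of
deterministic agents that imitate a randomized algorithm were studied by Cosson
and Massouli\'e~\cite{CM24}.

Our tree is a single-linkage dendrogram, whose stability under perturbations is
well known~\cite{CarMem10}. The proof of Lemma~\ref{lem:packing} is in the
spirit of counter-based algorithms for frequent items~\cite{MG82}. The sum of
pairwise server distances in our potentials is a standard part of the analysis
of Double Coverage~\cite{CL91}. The nested sets in
Theorem~\ref{thm:lb_weighted} follow the integrality gap construction
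of~\cite{GKP23}.


\subsection{Problem definition and notation}
\label{sec:def}

One model covers all three problems. There are $\ell$ disjoint metric spaces
$M_1,\dots,M_\ell$. In $M_i$, the optimum has $k_i\ge1$ servers and the online
algorithm has $K_i\ge1$ servers. No server leaves its space. We write
$\Km=\max_iK_i$. A request is a nonempty set
$R\subseteq M_1\cup\dots\cup M_\ell$ of at most $r$ points. After seeing $R$,
an algorithm moves its servers so that at least one stands on a point of $R$.
The \emph{load} of a request is
\[
  \load(R)=\sum_{i=1}^{\ell}|R\cap M_i|\cdot\frac{k_i}{K_i+1}.
\]
Our algorithm works whenever all loads are at most $1-\delta$, for a known
$\delta\in(0,1)$.

The $k$-server problem with set requests is the case $\ell=1$. In generalized
$k$-server, $\ell=r=k$ and $k_i=1$. In weighted $k$-server with $\ell$ distinct
weights, $M_i$ is a copy of the metric scaled by the $i$-th weight, and $k_i$
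is the number of servers of this weight. A request then consists of the
$r=\ell$ copies of the requested point.

For the upper bounds, we assume that all servers in $M_i$, online and offline,
start at one point $z_i$. Other starting positions affect only the additive
constant $\xi$. We write $t^+=\max\{t,0\}$.


\section{Height Functions and Their Trees}
\label{sec:trees}

In this section, we fix one space $(M,d)$ with starting point $z$. We assume
that $M$ is finite. This loses no generality: the optimum only needs points
that occur in the input, and by Observation~\ref{obs:local} below, our
construction does not depend on points that have not appeared yet.


\subsection{Definitions}

Fix a parameter $\eps\in(0,1/3]$. We maintain a \emph{height} $h(y)$ for every
$y\in M$. It plays the role of the budget that $y$ still lacks. Initially,
$h(y)=d(z,y)$. For $x\in M$ and $\beta>0$, the operation $\dig(x,\beta)$
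replaces $h$ by
\begin{equation}
\label{eq:dig}
  h'(y)=\min\bigl\{\,h(y)+\eps\beta,\ (h(x)-\beta)^++d(x,y)\,\bigr\}.
\end{equation}

The heights define a tree as follows. The \emph{weight} of a pair of points is
\[
  \omega(y,y')=\frac{h(y)+h(y')+d(y,y')}{2}.
\]
Let $u(y,y)=0$. For $y\ne y'$, let $u(y,y')$ be the minimum, over all chains
$y=v_0,v_1,\dots,v_n=y'$ in $M$, of $\max_i\omega(v_{i-1},v_i)$. As chains can
be concatenated, $u$ is an ultrametric.

A \emph{position} is a pair $(y,s)\in M\times[0,\infty)$. Gluing $(y,s)$ to
$(y',s)$ whenever $s\ge u(y,y')$ turns the vertical half-lines
$\{y\}\times[0,\infty)$ into a tree. The path from $(y,s)$ to $(y',s')$ climbs
to level $\max\{u(y,y'),s,s'\}$ and then descends, so its length is
\begin{equation}
\label{eq:D}
  D\bigl((y,s),(y',s')\bigr)=2\max\{u(y,y'),s,s'\}-s-s'.
\end{equation}
A $\dig$ operation changes the gluing and the distance $D$, but not the set of
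positions. Every point $y$ has two distinguished positions: its \emph{leaf}
$\bar y=(y,0)$ and its \emph{shadow} $\hat y=(y,h(y))$.

\begin{theorem}
\label{thm:tree}
The following properties hold throughout any sequence of $\dig$ operations, for
all $y,y'\in M$.
\begin{enumerate}[label=(\alph*)]
\item $h(y)\ge0$ and $|h(y)-h(y')|\le d(y,y')$.
\item After $\dig(x,\beta)$, we have $h(y)-\beta\le h'(y)\le h(y)+\eps\beta$
and $h'(x)=(h(x)-\beta)^+$.
\item The operation $\dig(x,\beta)$ changes the distance between two fixed
positions by at most $2\beta$. It changes the distance between a fixed position
and the current shadow of $y$ by at most $3\beta$.
\item $D(\hat y,\hat y')\le d(y,y')$.
\item $d(y,y')\le(9/\eps)\cdot D(\bar y,\bar y')$.
\end{enumerate}
\end{theorem}

We will represent the servers of the optimum by shadows and our own servers by
leaves. By (d) and (e), the tree neither overestimates the cost of the optimum
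nor greatly underestimates ours.


\subsection{Few separated points are low}

\begin{observation}
\label{obs:heights}
Properties (a) and (b) hold.
\end{observation}

\begin{proof}
The initial heights are nonnegative and $1$-Lipschitz. By induction, so are
both terms in~\eqref{eq:dig}, and hence their minimum. The second term is at
least $h(x)-\beta+d(x,y)\ge h(y)-\beta$. The remaining claims are immediate
from~\eqref{eq:dig}.
\end{proof}

\begin{lemma}
\label{lem:packing}
Fix any moment and any $s>0$. Let $Y\subseteq M$ be a set of points of height
at most $s$ whose pairwise distances are at least $4s$. Then $|Y|\le3/\eps$.
\end{lemma}

\begin{proof}
Let the operations so far be $\dig(x_i,\beta_i)$ for $i=1,\dots,t$, and let
$h_i$ be the height function after $i$ of them. Set $x_0=z$. We call an index
$i$ \emph{near} $y$ if $d(x_i,y)<2s$. Each index is near at most one point of
$Y$.

Let $g_i(y)=\min\{h_i(y),2s\}$. For $i\ge1$, \eqref{eq:dig} and property (b)
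give
\begin{align*}
  g_i(y)&=\min\{g_{i-1}(y)+\eps\beta_i,\ 2s\} && \text{if $i$ is not near $y$,}\\
  g_i(y)&\ge g_{i-1}(y)-\beta_i && \text{if $i$ is near $y$.}
\end{align*}
Moreover, $g_0(y)=2s$ if $0$ is not near $y$.

Let $j\in\{0,\dots,t\}$ be the smallest index with
$\sum_{i>j}\beta_i<2s/\eps$. Take any $y\in Y$ such that $j$ is not near $y$;
this excludes at most one point. Let $b_y$ be the sum of $\beta_i$ over the
indices $i>j$ that are near $y$. There are two cases.
\begin{itemize}
\item If $g_i(y)=2s$ for some $i\in\{j,\dots,t\}$, then $g_t(y)\ge2s-b_y$.
\item Otherwise $j\ge1$, and so $\sum_{i\ge j}\beta_i\ge2s/\eps$. Each index
$i\ge j$ that is not near $y$ raises $g(y)$ by exactly $\eps\beta_i$. Thus,
$g_t(y)\ge\eps\cdot(2s/\eps-b_y)-b_y$.
\end{itemize}
In both cases, $s\ge g_t(y)\ge2s-(1+\eps)b_y$, that is, $b_y\ge s/(1+\eps)$.
The numbers $b_y$ sum to less than $2s/\eps$. Therefore,
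$|Y|\le1+2(1+\eps)/\eps=2/\eps+3\le3/\eps$.
\end{proof}


\subsection{Proof of Theorem~\ref{thm:tree}}

\begin{proof}
Properties (a) and (b) are given by Observation~\ref{obs:heights}.

For (c), note that $\dig(x,\beta)$ changes every height by at most $\beta$. The
same then holds for $\omega$, for $u$, and for the maximum in~\eqref{eq:D}.
This gives the bound $2\beta$. For a shadow, the subtracted level $h(y)$
contributes at most another $\beta$.

For (d), property (a) implies $\omega(y,y')\ge\max\{h(y),h(y')\}$. Also,
$\omega(y,y')\ge u(y,y')$. By~\eqref{eq:D},
$D(\hat y,\hat y')\le2\omega(y,y')-h(y)-h(y')=d(y,y')$.

For (e), let $y\ne y'$ and $s=u(y,y')>0$. Take a chain from $y$ to $y'$ with
all weights at most $s$. Its points have heights at most $s$, and consecutive
points are within distance $2s$. For every integer $i\ge0$ with
$6si\le d(y,y')$, select the first point of the chain whose distance from $y$
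is at least $6si$. This distance is less than $6si+2s$, so the selected points
are more than $4s$ apart. There are more than $d(y,y')/(6s)$ of them. By
Lemma~\ref{lem:packing}, $d(y,y')\le18s/\eps$. Finally,
$D(\bar y,\bar y')=2s$.
\end{proof}

It remains to check that the construction can be carried out online.

\begin{observation}
\label{obs:local}
Let $V\subseteq M$ contain $z$ and all points at which $\dig$ has been
executed. Then $h(y)=\min_{v\in V}\{h(v)+d(v,y)\}$ for all $y\in M$. For
$y,y'\in V$, the value $u(y,y')$ is attained by a chain inside $V$.
\end{observation}

\begin{proof}
By induction, $h$ is a minimum of functions $c+d(v,\cdot)$ with $v\in V$. If
such a function attains the minimum at $y$, then
$h(y)=c+d(v,y)\ge h(v)+d(v,y)$. Together with property (a), this gives the
first claim. For this $v$ and every $w\in M$, the triangle inequality yields
$\omega(v,w)\le\omega(y,w)$. Hence, the points of a chain that lie outside $V$
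can be replaced one by one without increasing any weight.
\end{proof}


\section{Serving Set Requests}
\label{sec:alg}

We now define $\LDC$ for requests of load at most $1-\delta$. It keeps a
separate height function and tree for each space. When we discuss a single
space, we drop its index and write $K$ for its number of online servers. The
parameters of this space are
\[
  \eps=\frac{\delta}{4(K+1)}\le\frac18
  \qquad\text{and}\qquad
  \eta=\frac{\eps}{2K}.
\]

For $j=1,\dots,K$, let $p_j\in M$ be the location of the $j$-th online server.
This server has a \emph{guide} at a position $a_j$ of the tree; initially,
$a_j=\bar z$. Guides exist only in the memory of the algorithm, and moving them
is free. The \emph{lag} of server $j$ is $\lag_j=D(\bar p_j,a_j)$.

Guides move towards a target leaf $\bar x$ by the Double Coverage rule. A guide
is \emph{active} if no other guide lies on its path to $\bar x$. Guides at the
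same point of the tree block each other only in the order of their indices, so
at most one of them is active. All active guides move towards $\bar x$ at unit
speed, and a guide stops as soon as it ceases to be active. A guide at $(y,s)$
keeps the first coordinate $y$ while it climbs, and switches it to $x$ when it
starts to descend. Thus, only the starting point and requested points ever
occur as first coordinates.

Routine~\ref{alg:pull} invests an amount $\theta$ in a point $x$. It digs a
little at $x$ and then moves the guides.

\SetAlgorithmName{Routine}{routine}{List of routines}
\begin{algorithm}[ht]
\caption{$\pull(x,\theta)$, executed in the space containing $x$}
\label{alg:pull}
execute $\dig(x,\eta\theta)$\;
in the new tree, run Double Coverage towards $\bar x$ for time $\theta$\;
\end{algorithm}

A request $R$ is handled in \emph{rounds}, as shown in
Algorithm~\ref{alg:ldc}. Each round invests the same amount in all points of
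$R$. A server is moved once its guide is close to a requested leaf, compared
with its lag and the investment made so far. Ties are broken by the order of
points in $R$ and by server indices.

\SetAlgorithmName{Algorithm}{algorithm}{List of algorithms}
\begin{algorithm}[ht]
\caption{\textsc{Lazy-Double-Coverage} on a request $R$ with $q=|R|$. A
\emph{pair} $(x,j)$ consists of a point $x\in R$ and a server $j$ in the space
of $x$.}
\label{alg:ldc}
$S\gets0$\;
\While{no server stands on a point of $R$}{
  \eIf{some pair $(x,j)$ satisfies $D(a_j,\bar x)\le\lag_j/2+4qS$\label{line:test}}{
    move server $j$ to $x$\label{line:move}\;
  }{
    $g\gets$ the minimum of $D(a_j,\bar x)$ over all pairs $(x,j)$\;
    $\theta\gets$ the largest number $2^n$, $n\in\mathbb Z$, that is at most $g/(2q)$\;
    \lForEach{$x\in R$}{execute $\pull(x,\theta)$}
    $S\gets S+\theta$\;
  }
}
\end{algorithm}


\subsection{Rounds}

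We call $\theta$ the \emph{length} of a round.

\begin{observation}
\label{obs:round}
The length of a round exceeds the value of $S$ at its beginning. During
$\pull(x,\theta)$, no guide is at $\bar x$.
\end{observation}

\begin{proof}
The test in Line~\ref{line:test} has failed, so $g>4qS\ge0$ and
$\theta>g/(4q)>S$. At the beginning of the round,
$D(a_j,\bar x)\ge g\ge2q\theta$ for every pair $(x,j)$. By
Theorem~\ref{thm:tree}(c), each of the $q$ pulls changes this distance by at
most $2\eta\theta+\theta<2\theta$. Thus, it stays positive.
\end{proof}


\subsection{Potential function}

Fix a space and let $Q=\sum_{i<j}D(a_i,a_j)$. For a point $y$ of this space,
define
\[
  \Psi(y)=\frac12\Bigl(\sum_{j=1}^KD(\hat y,a_j)-\frac{Q}{K+1}\Bigr),
  \qquad
  \Phi(y)=\Psi(y)+\frac{h(y)}{\eta}.
\]
The \emph{total potential} is the sum of $\Phi(y)$ over the locations $y$ of
all servers of $\OPT$ in all spaces, counted with multiplicity. It is initially
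zero.

\begin{observation}
\label{obs:nonneg}
At all times, $\Phi(y)\ge0$ for every $y$.
\end{observation}

\begin{proof}
By the triangle inequality, $Q\le(K-1)\sum_jD(\hat y,a_j)$. Heights are
nonnegative.
\end{proof}

We split the handling of a request into two parts. First, $\OPT$ moves its
servers so that one of them stands on the request. Then $\LDC$ executes
Algorithm~\ref{alg:ldc}.


\subsection{Analysis of operation PULL}

We begin with Double Coverage, during which the tree and the shadows are fixed.
A blocked guide stays blocked, so the set of active guides changes at most $K$
times.

\begin{lemma}
\label{lem:dc}
Suppose that $m$ guides are active and no guide is at the target $\bar x$. Then
$Q$ changes at rate $2K-m(K+1)$. For every $y$, the value $\Psi(y)$ changes at
rate at most $1/(K+1)$. If $\hat y=\bar x$, it changes at rate $1/(K+1)-1$.
\end{lemma}

\begin{proof}
The path from any guide to $\bar x$ contains exactly one active guide, possibly
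the guide itself. This splits the guides into $m$ groups, of sizes
$n_1,\dots,n_m$. The active guide of group $i$ moves away from the other
$n_i-1$ guides of its group, and towards the remaining $K-n_i$ guides. Hence,
$Q$ changes at rate $\sum_i(2n_i-1-K)=2K-m(K+1)$.

An active guide moves towards $\hat y$ unless it lies on the path from $\hat y$
to $\bar x$. This path contains at most one active guide. Thus,
$\sum_jD(\hat y,a_j)$ changes at rate at most $2-m$, and the rate of $\Psi(y)$
is at most
\[
  \frac12\Bigl(2-m-\frac{2K}{K+1}+m\Bigr)=\frac1{K+1}.
\]
If $\hat y=\bar x$, all active guides approach $\hat y$. The term $2-m$ is then
replaced by exactly $-m$.
\end{proof}

The next lemma is the core of the analysis. A pull harms any point only
slightly, and it helps the pulled point a lot.

\begin{lemma}
\label{lem:pull}
Whenever $\LDC$ executes $\pull(x,\theta)$, every point $y$ in the space of $x$
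satisfies
\[
  \Delta\Phi(y)\le\frac{1+\delta/2}{K+1}\cdot\theta-
  \begin{cases}\theta&\text{if $y=x$,}\\0&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
Let $\beta=\eta\theta$. There are three contributions to $\Delta\Phi(y)$.
\begin{enumerate}[label=(\roman*)]
\item By Theorem~\ref{thm:tree}(c), the $\dig$ operation increases $\Psi(y)$ by
at most
\[
  \frac12\Bigl(3K\beta+\frac{2\beta}{K+1}\binom K2\Bigr)\le2K\beta=\eps\theta.
\]
\item By Theorem~\ref{thm:tree}(b), it increases $h(y)/\eta$ by at most
$\eps\theta$.
\item By Observation~\ref{obs:round} and Lemma~\ref{lem:dc}, Double Coverage
increases $\Psi(y)$ by at most $\theta/(K+1)$.
\end{enumerate}
As $2\eps=(\delta/2)/(K+1)$, this proves the claim for $y\ne x$.

Now let $y=x$. If $h(x)\ge\beta$ before the pull, then $h(x)$ drops by $\beta$,
so contribution (ii) is $-\theta$. Otherwise, $h(x)$ becomes zero. Then
$\hat x=\bar x$ during Double Coverage, so contribution (iii) is
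$\theta/(K+1)-\theta$. In both cases, the bound improves by at least $\theta$.
\end{proof}

\begin{lemma}
\label{lem:round}
A round of length $\theta$ decreases the total potential by at least
$\delta\theta/2$.
\end{lemma}

\begin{proof}
A pull in $M_i$ affects only the potentials of the $k_i$ servers of $\OPT$ in
$M_i$. At least one server of $\OPT$ stands on a point of $R$, and this point
is pulled. By Lemma~\ref{lem:pull}, the total change is at most
\[
  (1+\delta/2)\cdot\load(R)\cdot\theta-\theta
  \le\bigl((1+\delta/2)(1-\delta)-1\bigr)\theta\le-\delta\theta/2.\qedhere
\]
\end{proof}


\subsection{Movement of OPT}

\begin{lemma}
\label{lem:opt}
Algorithm~\ref{alg:ldc} terminates on every request. The total length $T$ of
all rounds on an input $\I$ satisfies
\[
  T\le\frac{18\,\Km(\Km+1)}{\delta^2}\cdot\OPT(\I).
\]
\end{lemma}

\begin{proof}
Suppose that $\OPT$ moves a server from $y$ to $y'$. By
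Theorem~\ref{thm:tree}(a) and (d), and since $1/\eta=8K(K+1)/\delta$,
\[
  \Phi(y')-\Phi(y)\le\Bigl(\frac K2+\frac1\eta\Bigr)d(y,y')
  \le\frac{9K(K+1)}{\delta}\cdot d(y,y').
\]
The total potential starts at zero, is never negative, and is not affected by
Line~\ref{line:move}. By Lemma~\ref{lem:round}, the claimed bound holds at
every moment for the rounds completed so far. By Observation~\ref{obs:round},
$S$ is positive after the first round of a request and more than doubles in
each later round. Hence, every request has finitely many rounds.
\end{proof}


\subsection{Amortized cost of LDC}

\begin{lemma}
\label{lem:cost}
$\LDC(\I)\le900\,r\,(\Km+1)\cdot T/\delta$.
\end{lemma}

\begin{proof}
Let $B\le rT$ be the sum of $\theta$ over all pulls. Equivalently, $B$ is the
sum over all requests of the final value of $qS$. Let $\Lambda$ be the sum over
all spaces of
\[
  \sum_{j=1}^K\lag_j+\frac{Q}{K+1}.
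\]
It starts at zero and is never negative.

Consider $\pull(x,\theta)$. By Theorem~\ref{thm:tree}(c), its $\dig$ operation
increases $\Lambda$ by at most $3K\eta\theta\le\theta$. During Double Coverage
with $m$ active guides, the sum of lags grows at rate at most $m$. By
Lemma~\ref{lem:dc}, $Q/(K+1)$ changes at rate at most $2-m$. Hence, the pull
increases $\Lambda$ by at most $3\theta$, and all pulls together increase it by
at most $3B$.

Next, suppose that server $j$ moves from $p_j$ to $x$ in Line~\ref{line:move}.
Let $\lambda$ be its lag before the move and $\lambda'=D(a_j,\bar x)$ its lag
afterwards, so that $\Delta\Lambda=\lambda'-\lambda$. The test in
Line~\ref{line:test} gives $4\lambda'\le2\lambda+16qS$, and therefore
\[
  D(\bar p_j,\bar x)\le\lambda+\lambda'\le3(\lambda-\lambda')+16qS
  =-3\,\Delta\Lambda+16qS.
\]
There is at most one move per request, and it ends the request. As $\Lambda$ is
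nonnegative, the values $-\Delta\Lambda$ of all moves sum to at most $3B$.
Thus, the distances $D(\bar p_j,\bar x)$ of all moves sum to at most
$9B+16B=25B$.

By Theorem~\ref{thm:tree}(e), the true cost of a move is at most
$9/\eps\le36(\Km+1)/\delta$ times this distance. The lemma follows.
\end{proof}


\subsection{Competitiveness}

\begin{theorem}
\label{thm:main}
Let $M_1,\dots,M_\ell$ be arbitrary metric spaces and let $\delta\in(0,1)$. On
requests with at most $r$ points and load at most $1-\delta$, the deterministic
algorithm $\LDC$ is $O(r\Km^3/\delta^3)$-competitive. The additive constant is
zero if, in each space, all online and offline servers start at one point.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:opt} and~\ref{lem:cost},
$\LDC(\I)\le16200\cdot r\,\Km(\Km+1)^2\delta^{-3}\cdot\OPT(\I)$.
\end{proof}

\begin{corollary}
\label{cor:main}
In arbitrary metrics, deterministic algorithms achieve the following ratios
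against an optimum with $k$ servers.
\begin{enumerate}[label=(\alph*)]
\item For set requests with at most $r$ points: $O(r^7k^6)$ with $rk$ servers,
and $O(r^4k^3)$ with $2rk$ servers.
\item For generalized $k$-server: $O(k^7)$ with $k$ copies of each server, and
$O(k^4)$ with $2k$ copies.
\item For weighted $k$-server with $\ell$ distinct weights: $O(\ell^7k^6)$ with
$\ell$ copies of each server, and $O(\ell^4k^3)$ with $2\ell$ copies.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that $K_i=rk_i$ for all $i$. A point of $M_i$ contributes
$\frac1r\cdot\frac{K_i}{K_i+1}$ to the load, so we may take
$\delta=1/(\Km+1)$. The ratio is then $O(r\Km^6)$. If $K_i=2rk_i$ for all $i$,
we may take $\delta=1/2$, and the ratio is $O(r\Km^3)$. It remains to use the
reductions of Section~\ref{sec:def}. In (a), $\Km=O(rk)$. In (b), $r=k$ and
$\Km=O(k)$. In (c), $r=\ell$ and $\Km=O(\ell k)$.
\end{proof}


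\subsection{Running time}

\begin{observation}
Suppose that $1/\delta$ and all distances are integers. Let $\Delta$ be the
largest distance within a space between points seen so far. Then $\LDC$ handles
the $t$-th request in time polynomial in $t$, $r$, $\Km$, $\log(1/\delta)$ and
$\log(2+\Delta)$.
\end{observation}

\begin{proof}
By Observation~\ref{obs:local}, it suffices to store the heights of the points
seen so far and the tree spanned by their leaves. This tree is obtained from a
minimum spanning tree for $\omega$.

When a round starts, every pair $(x,j)$ has $p_j\ne x$ and
$\lag_j<2D(a_j,\bar x)$. Hence,
$1\le D(\bar p_j,\bar x)<3D(a_j,\bar x)$, and so $\theta>1/(12r)$. The optimum
for $t$ requests is at most $t\Delta$. By Observation~\ref{obs:round} and
Lemma~\ref{lem:opt}, the request has $O(\log(2+rt\Km\Delta/\delta))$ rounds.

Let $n=\lceil\log_2(12r)\rceil$. All round lengths are multiples of $2^{-n}$,
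and $1/\eps$ and $1/\eta$ are integers. The set of active guides changes only
when one of them reaches a branching point. By induction, all heights, values
of $u$ and levels of guides are multiples of $\eps\eta2^{-n-1}$. They are also
$O(\Delta+T)$. Thus, all numbers have polynomial length, and each pull takes
polynomial time.
\end{proof}


\section{Fewer Servers Do Not Suffice}
\label{sec:lower}

Our three lower bounds share one argument. A \emph{configuration} specifies the
locations of all servers of an algorithm.

\begin{lemma}
\label{lem:home}
Suppose that the spaces are finite and all nonzero distances are at least $1$.
Assign to each online configuration $X$ a request $R(X)$ that $X$ does not
serve. Assign to it also an offline configuration $Y(X)$, called its
\emph{home}, which may depend on a random seed. Assume that, for some $\rho>0$:
\begin{enumerate}[label=(\roman*)]
\item for each $X$, the home $Y(X)$ fails to serve $R(X)$ with probability at
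most $\rho$, and it always has a server within distance $1$ of $R(X)$;
\item for all $X$, $X'$ and all seeds, moving from $Y(X)$ to $Y(X')$ costs at
most $\rho$ times as much as moving from $X$ to $X'$.
\end{enumerate}
Then every deterministic algorithm has competitive ratio at least $1/(3\rho)$.
\end{lemma}

\begin{proof}
The adversary always requests $R(X)$ for the current online configuration $X$.
Thus, $\ALG$ pays at least $1$ per request, and the input does not depend on
the seed. An offline solution draws the seed once and stays in the home of the
current online configuration. If the home misses a request, it sends a server
there and back, at cost at most $2$. Its expected cost is at most
$\rho\cdot\ALG(\I)+2\rho\cdot\ALG(\I)$, plus a constant for reaching the first
home. As $\ALG(\I)$ grows without bound, the claim follows.
\end{proof}

The offline solution in this proof acts online, and the requests reveal nothing
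about its seed. Hence, the bounds below also hold for randomized algorithms
against adaptive-online adversaries.

\begin{corollary}
\label{cor:lb_gen}
For generalized $k$-server in uniform metrics, every deterministic algorithm
with $c$ copies of each server has ratio at least $e^{k/(c+1)}/3$.
\end{corollary}

\begin{proof}
Let every space have $c+1$ points, and let $R(X)$ consist of an unoccupied
point from each space. The home does not depend on $X$: it puts each server on
an independent, uniformly random point. Lemma~\ref{lem:home} applies with
$\rho=(1-1/(c+1))^k\le e^{-k/(c+1)}$.
\end{proof}

Below, we use Hoeffding's inequality: a sum of independent random variables
with values in $[0,c_y]$ exceeds its mean by $t$ or more with probability at
most $\exp(-2t^2/\sum_yc_y^2)$. All spaces come with a fixed ordering of their
points. To \emph{place $n$ servers on a set $Z$} means to occupy the first
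$\min\{n,|Z|\}$ points of $Z$ and to keep any remaining servers at a fixed
point.


\subsection{Weighted servers}

\begin{theorem}
\label{thm:lb_weighted}
Fix $\ell\ge2$ and $\gamma\in(0,1)$. For infinitely many $k$, there are $\ell$
weights and class sizes $k_1+\dots+k_\ell=k$ with the following property. If
$K_i\le(1-\gamma)\ell k_i$ for all $i$, then every deterministic algorithm for
weighted $k$-server with $K_i$ servers of the $i$-th weight has ratio
$2^{\Omega(k)}$ in some uniform metric.
\end{theorem}

\begin{proof}
Let $k_\ell$ be large and $k_i=\lceil2/\gamma\rceil\cdot k_{i+1}$ for $i<\ell$,
so that $k_\ell=\Omega(k)$. Let
\[
  \rho=\ell\exp\bigl(-\gamma^2k_\ell/(2\ell)\bigr)
  \qquad\text{and}\qquad L=\lceil k/\rho\rceil.
\]
Servers of class $i$ have weight $L^{\ell-i}$. Set $n_{\ell+1}=1$ and
$n_i=K_i+n_{i+1}$. Then $n_i\le(1-\gamma/2)\ell k_i$. For $i=\ell$, this holds
as $k_\ell$ is large. For $i<\ell$, it follows by induction from
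$n_{i+1}\le\ell k_{i+1}\le\gamma\ell k_i/2$.

The space is a uniform metric $A_1$ on $n_1$ points. Given an online
configuration $X$, let $A_{i+1}$ consist of the first $n_{i+1}$ points of $A_i$
that hold no online server of class $i$. The request $R(X)$ is the only point
of $A_{\ell+1}$. It holds no online server.

The seed gives each point an independent, uniformly random color from
$\{1,\dots,\ell\}$. Let $Z_i$ be the set of points of $A_i$ that have color
$i$. The home places the $k_i$ servers of class $i$ on $Z_i$.

The requested point belongs to every $A_i$, and so to $Z_i$ for its own color
$i$. Hence, the home serves it unless $|Z_i|>k_i$ for some $i$. The mean of
$|Z_i|$ is $n_i/\ell\le(1-\gamma/2)k_i$, and $n_i\le\ell k_i$. By Hoeffding's
inequality, $\Pr[|Z_i|>k_i]\le\exp(-\gamma^2k_i/(2\ell))\le\rho/\ell$. As class
$\ell$ has weight $1$, condition (i) of Lemma~\ref{lem:home} holds.

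For condition (ii), let $i$ be the heaviest class in which $X$ and $X'$ differ.
Moving between them costs at least $L^{\ell-i}$. The sets $A_1,\dots,A_i$ are
the same for both, so the homes differ only in lighter classes. Moving between
the homes therefore costs at most $kL^{\ell-i-1}\le\rho L^{\ell-i}$.
\end{proof}


\subsection{Set requests}

For identical servers in a single space, we imitate the weight classes by
clusters of different diameters. The new difficulty is that the online
algorithm may divide its servers among the clusters as it likes.

\begin{theorem}
\label{thm:lb_sets}
Fix $r\ge2$ and $\gamma\in(0,1)$. For every sufficiently large $k$, there is a
finite metric space in which, on requests with $r$ points, every deterministic
algorithm with at most $(1-\gamma)rk$ servers has ratio $2^{\Omega(k)}$ against
an optimum with $k$ servers.
\end{theorem}

\begin{proof}
Let
\[
  m=\Bigl\lfloor\frac{\gamma k}{2}\Bigr\rfloor,\quad
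  \kappa=\Bigl\lfloor\frac kr\Bigr\rfloor,\quad
  b=\frac{4r}{\gamma},\quad
  \rho=r\exp\Bigl(-\frac{2\gamma^2k}{9r^3b^{r-1}}\Bigr),\quad
  L=\Bigl\lceil\frac k\rho\Bigr\rceil.
\]
The space consists of clusters $C_1,\dots,C_r$ with $rk$ points each. Distinct
points of $C_i$ are at distance $L^{r-i}$, and points of different clusters are
at distance $L^r$.

\emph{Requests.} Fix an online configuration $X$, and let $x_i$ be its number
of servers in $C_i$. Set $n_i=x_i+m$, so that
\begin{equation}
\label{eq:sizes}
  \textstyle\sum_in_i\le(1-\gamma/2)rk.
\end{equation}
Let $A_i$ be the first $n_i$ points of $C_i$, and let $H_i$ be the first $m$
unoccupied points of $A_i$. For $i<r$, assign to the points of $A_{i+1}$
\emph{parents} in $H_i$ in round-robin order. For large $k$, each point has at
most $\lceil rk/m\rceil\le b$ children. The request $R(X)$ consists of the
first point of $H_r$ and its $r-1$ ancestors. It has one point in each $H_i$,
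so $X$ does not serve it.

\emph{Homes.} Let $\mu=1/\sum_i(1/n_i)$. By the inequality between harmonic and
arithmetic means and by~\eqref{eq:sizes},
\[
  \mu\le\frac{\sum_in_i}{r^2}\le(1-\gamma/2)\cdot\frac kr.
\]
Hence, $\kappa-\mu\ge\gamma k/(3r)$ for large $k$.

The seed gives each point of $C_1$ an independent uniform number from $[0,1)$.
Split $[0,1)$ into consecutive intervals of lengths $\mu/n_1,\dots,\mu/n_r$. A
point of $A_1$ has color $i$ if its number lies in the $i$-th interval. The
points of $A_2,\dots,A_r$ inherit the colors of their parents. Let $Z_i$ be the
set of points of $A_i$ that have color $i$. The home places $\kappa$ servers on
$Z_i$, keeping the unused ones in $C_i$. The remaining $k-r\kappa$ servers
never move.

\emph{Condition (i).} All points of $R(X)$ have the same color. If this color
is $i$, the requested point of $C_i$ lies in $Z_i$. So the home serves $R(X)$
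unless $|Z_i|>\kappa$ for some $i$.

Fix $i$. For $y\in A_1$, let $c_y$ be the number of its descendants in $A_i$,
where $c_y=1$ if $i=1$. Then $c_y\le b^{r-1}$ and $\sum_yc_y=n_i\le rk$. The
size of $Z_i$ is the sum of $c_y$ over the points $y\in A_1$ of color $i$. Its
mean is $n_i\cdot\mu/n_i=\mu$. By Hoeffding's inequality,
\[
  \Pr[|Z_i|>\kappa]\le
  \exp\Bigl(-\frac{2(\gamma k/(3r))^2}{b^{r-1}\cdot rk}\Bigr)=\frac\rho r.
\]
A union bound gives failure probability at most $\rho$. Moreover, the home
always has a server in $C_r$, and so within distance $1$ of $R(X)$.

\emph{Condition (ii).} Moving between two homes never takes a server out of its
cluster. If $X$ and $X'$ have different numbers of servers in some cluster,
then moving between them costs at least $L^r$. Moving between their homes costs
at most $kL^{r-1}\le\rho L^r$.

Otherwise, let $C_i$ be the first cluster in which $X$ and $X'$ differ. Moving
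between them costs at least $L^{r-i}$. The numbers $n_1,\dots,n_r$ and the sets
$H_1,\dots,H_{i-1}$ are the same for both, and hence so are $Z_1,\dots,Z_i$.
The homes thus differ only in later clusters, and moving between them costs at
most $kL^{r-i-1}\le\rho L^{r-i}$.

By Lemma~\ref{lem:home}, the ratio is at least $1/(3\rho)=2^{\Omega(k)}$.
\end{proof}


\section{Conclusions}

Requests with $r$ alternatives admit a polynomial deterministic ratio in every
metric space, provided that the algorithm has $r$ times as many servers as the
optimum. For fixed $r\ge2$, any smaller constant factor leads to an exponential
ratio in some space.

We do not expect our exponents to be tight. Can $rk$ servers achieve the ratio
$O(rk)$ in all metrics, as they do in uniform ones? We also do not know whether
randomization against an oblivious adversary lowers the threshold. Finally, for
generalized $k$-server, the number of copies needed for a polynomial
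deterministic ratio remains between $\Omega(k/\log k)$ and $k$.


\end{document}
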